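# Agents Robust to Unannounced Distribution Shifts Need Causal World Models Because of Mediation

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing proofs that robustness to distribution shifts requires a causal model assume that the agent is told which shift has occurred. Under mediation, they also take the effects of the agent's actions as given. We remove both assumptions for fully observed sequential tasks. Without mediation, the known conclusion then fails: one agent has bounded regret in every environment. With mediation, an agent whose regret is sublogarithmic under every shift determines, together with purely observational data, the whole causal model, including the effects of its actions. We also find how knowledge trades against regret. An agent with average regret $R$ over $T$ steps narrows the model down to $e^{O(\sqrt R)}$ candidates at accuracy $T^{-1/2}$, and the order of this exponent is optimal. If observation leaves $d$ causal parameters open, the information the agent needs about them is $\frac d2\log T-\Theta(\sqrt R)$.

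## 1 Introduction

Consider a controller that heats a building. One day a window seal fails, and nobody tells the controller. It notices that the rooms respond differently to the setting it is using, and it must decide whether another setting would now be better. It can try the other settings, at a cost. Alternatively, it can work out their new effects from what it has seen, provided it knows how the effects of different settings are related. A weather forecaster facing a change of climate has no such dilemma, because tomorrow's weather shows how every possible forecast would have scored. The difference is *mediation*: the controller's decisions act on its environment. We show that when shifts are unannounced, mediation is what makes causal knowledge necessary.

Richens and Everitt [2024] proved that optimal policies under all mixtures of local interventions determine the causal model of almost every unmediated task. Ceriscioli and Mohan [2025] extended this to mediated and sequential tasks. Both papers represent the agent by an oracle that receives a description of the shift. Related theorems give the agent a description of its goal [Richens et al., 2025, Cifuentes, 2026, Nayebi, 2026]. For agents with no such input, Harwood et al. [2026] compute the information in one optimal policy, and Yamin et al. [2026] study what memory must retain about the current domain. Ceriscioli and Mohan [2026] show how to plan under an unknown shift when the causal model is given.

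Two questions remain. The first is what an agent must know beforehand if it has to detect the shift itself. Richens and Everitt note that their theorem also covers an uninformed agent that meets their regret bound. However, their domain dependence assumption says that no single policy is optimal under all shifts, so an uninformed agent needs time to adapt. The second question is whether the agent must know what its own actions do. Ceriscioli and Mohan [2025] assume that the children of the decision and their mechanisms are known, and they show that the oracle cannot identify these in general.

Our contributions are as follows.

1. We prove that an agent which adapts to unannounced shifts with regret $o(\log T)$ determines the effects of its actions, given observational data. We also prove a finite-horizon version for every level of regret (Section 3.1).
2. We give an algorithm that turns an exact or approximate causal model into fast adaptation (Section 3.2).
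3. We obtain matching bounds on the causal information needed for a given regret (Section 3.3).
4. We show that unmediated tasks require no knowledge of the environment's mechanisms (Section 3.4).

Our tools come from bandit theory. The change of measure is that of Lai and Robbins [1985] and Graves and Lai [1997]. The two ends of our trade-off also have known counterparts there. Bayes regret has order $\log^2T$ for unrelated arms [Lai, 1987], and order $\log T$ for arms tied by a known linear relation [Mersereau et al., 2009]. Known structure can make regret bounded on each instance [Lattimore and Munos, 2014]. Those works fix the learner's knowledge and compute its regret. We start from the regret of an arbitrary agent and bound the set of models it can be serving.

## 2 Preliminaries

The environment has variables $X^1,\dots,X^m$, each with a finite domain of at least two values. A *state* is a joint value. The set of states is $S$, and $n=|S|$. At step $t$ the agent observes the state $X_t$ and chooses an action $D_t$ from a finite set $A$ with $|A|\ge2$. The environment draws $X_{t+1}$, and the agent receives utility $U(X_t,D_t,X_{t+1})$. The initial state is fixed.

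We call $z=(s,a)\in S\times A$ a *pair*, and write $U_z=U(s,a,\cdot)\in\mathbb R^S$. A *rule* is a map $\pi:S\to A$, which we identify with its set of pairs. The norm $\|\cdot\|$ is the largest absolute entry. We fix a numbering of the variables in which every edge within a time step goes from a lower to a higher index.

**Definition 1** (Causal model). A model $\theta$ consists of positive conditional probability tables (CPTs)
$$\theta_{z,i}(y\mid x_{<i})=P\big(X^i_{t+1}=y\mid (X_t,D_t)=z,\ X^{<i}_{t+1}=x_{<i}\big).$$
The *block* $\theta_z$ collects the entries for the pair $z$. The model is *unmediated* if $\theta_{(s,a)}$ does not depend on $a$.

This is a causal influence diagram unrolled over time, as in Ceriscioli and Mohan [2025, Section 3.3], with all variables observed. The parents of a variable are the arguments on which its CPT depends. Thus $\theta$ determines the causal graph, including the children of the decision.

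**Modeling distribution shifts.** We use the same interventions as earlier work.

**Definition 2** (Mixture of local interventions [Richens and Everitt, 2024]). A local intervention is a tuple $f=(f_1,\dots,f_m)$, where $f_i$ maps the domain of $X^i$ to itself. A mixture $\sigma$ is a probability vector over these tuples. They induce the transition kernels
$$\theta^f_z(x)=\prod_{i=1}^m\ \sum_{y:f_i(y)=x_i}\theta_{z,i}(y\mid x_{<i}),\qquad \theta^\sigma_z=\sum_f\sigma_f\,\theta^f_z.\tag{1}$$

An intervention is *hard* if every $f_i$ is constant, and *soft* otherwise. A *shift* is a mixture that gives positive weight to the identity, so that $\theta^\sigma$ is positive. One shift stays in force for the whole run. Let $\Sigma_\epsilon$ be the set of shifts whose identity weight is at least $\epsilon$, and let $\mu$ be the uniform distribution on $\Sigma_\epsilon$. We fix any $\epsilon\in(0,\epsilon_0]$, where $\epsilon_0$ is given by Lemma 3 and does not depend on the model.

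**Modeling adaptation.** An *agent* is any possibly randomized map from histories to actions. It is not given $\sigma$.

For a positive kernel $Q$, the optimality equation
$$\rho+h(s)=\max_a Q_{s,a}\cdot(U_{s,a}+h)$$
determines the optimal long-run utility $\rho$, and determines $h$ up to a constant [Puterman, 2005]. The *gap* of a pair is
$$\gamma_Q(s,a)=\rho+h(s)-Q_{s,a}\cdot(U_{s,a}+h)\ge0 .$$
The agent's *regret* is $\mathrm{Reg}_T(Q)=\mathbb E\sum_{t\le T}\gamma_Q(X_t,D_t)$. By telescoping, this differs from $T\rho$ minus the expected total utility by at most $\max h-\min h$.

**Definition 3** (Robust agent). An agent is *robust in $\theta$* if $\mathrm{Reg}_T(\theta^\sigma)=o(\log T)$ for every shift $\sigma$. Its *average regret* in $\theta$ is
$$\overline R_T(\theta)=\int\mathrm{Reg}_T(\theta^\sigma)\,d\mu(\sigma).$$

A learner with no prior knowledge can attain regret $O(\log T)$ on each positive kernel [Burnetas and Katehakis, 1997]. Robustness therefore means adapting at a better order than learning from scratch.

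## 3 Causal Knowledge in Agents That Adapt to Unannounced Shifts

### 3.1 Eliciting the effects of actions from adaptable agents

A *forecast* is a distribution $q$ on $S$. A pair $(s,a)$ is a *best response* to $q$ if $a$ maximizes $q\cdot U_{s,a}$ among the actions at $s$.

*Assumptions on the utility*

**A1** The utility is known, and every pair is the unique best response at its state to some forecast.

This is our version of domain dependence. It strengthens Assumption A9 of Ceriscioli and Mohan [2025] by requiring every action to be useful somewhere. It holds on a nonempty open set of utilities.

**A2** The vectors $U_{s,a}-U_{s,a'}$, taken once for each state $s$ and each set $\{a,a'\}$ of two actions, are pairwise linearly independent. Moreover, for $a\ne a'$, the vector $U_{s,a}-U_{s,a'}$ is linearly independent of each vector
$$\big(U_{s,a}(x)-U_{s,a}(x')\big)\mathbf 1+U_{x,a_1}-U_{x',a_2},\qquad x\ne x',\quad a_1,a_2\in A.\tag{2}$$

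Almost every utility satisfies A2 (Proposition 1).

*Assumption on the observational data*

**A3** We fix a rule $\pi_0$ that is the unique best response, at all states, to some forecast. The *observational table* of $\theta$ is $(\theta_z)_{z\in\pi_0}$.

Such a rule exists by A2. The table is what one learns by watching $\pi_0$ run in the unshifted environment. It says nothing about the effects of changing an action. Every table is shared by an unmediated model and by models in which the decision is a parent of every variable.

The next two theorems hold for all models, without a faithfulness assumption or an exceptional set.

**Theorem 1.** *Assume A1–A3. Suppose an agent is robust in $\theta$, and let $\theta'\ne\theta$ have the same observational table. Then $\mathrm{Reg}_T(\theta'^\sigma)=T^{1-o(1)}$ on a set of shifts of positive measure. In particular, the agent and the observational table determine $\theta$.*

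*Proof.* See Appendix A. □

The agent therefore supplies everything that observation leaves open. Our main result makes this quantitative for a finite horizon, and needs only good performance on average over shifts.

**Theorem 2.** *Assume A1–A3. There is a constant $C$, depending only on $U$, $\pi_0$ and the domains, with the following property. Fix an agent, an integer $T\ge1$ and $R\ge1$. Let $\mathcal C$ be any set of models such that $\overline R_T(\theta)\le R$ for all $\theta\in\mathcal C$, and whose observational tables are pairwise within $T^{-1/2}$. Then $\mathcal C$ can be covered by*
$$e^{C\sqrt R}$$
*balls of radius $T^{-1/2}$.*

*Proof.* See Appendix A. □

To obtain the candidates, take the models that fit the observational table, run the agent in a simulation of each, and keep those in which its average regret is at most $R$. If $R=o(\log^2T)$, only $T^{o(1)}$ remain at accuracy $T^{-1/2}$.

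The proof rests on the following idea. Suppose the agent also serves a rival model in which the effect of some action differs by $g$. On a fraction of the shifts proportional to $g$, that action is slightly suboptimal in the true model and optimal in the rival, so the agent has to try it. Rivals at different scales $g$ force experiments on different shifts, and their costs add. An agent with low regret can therefore have rivals at only a few scales.

### 3.2 Adapting with a causal model

Let $K_\sigma(y,x)=\sum_{f:f(y)=x}\sigma_f$ for $x,y\in S$, and let $M_x(z,y)=\prod_i\theta_{z,i}(y_i\mid x_{<i})$. Expanding (1) gives
$$\theta^\sigma_z(x)=\sum_yM_x(z,y)K_\sigma(y,x).$$
For a rule $\pi$, let $M_{x,\pi}$ be the $n\times n$ submatrix of $M_x$ with rows in $\pi$. We call $\theta$ *invertible* if every $M_{x,\pi}$ is invertible. Every shifted kernel $Q=\theta^\sigma$ then satisfies
$$\big(Q_z(x)\big)_{z\in S\times A}=M_xM_{x,\pi}^{-1}\big(Q_z(x)\big)_{z\in\pi}\qquad(x\in S).\tag{3}$$
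This *transport formula* does not involve $\sigma$. It computes the effects of untried actions from those of the actions in use. We write it as $Q=\Psi_\pi(Q|_\pi)$.

Algorithm 1 first acts greedily on (3), following the certainty equivalence principle [Mandl, 1974]. If its model is inexact, it later resolves the close decisions by action elimination [Even-Dar et al., 2006]. The constants $C_1,C_2$ are chosen in Appendix B.

---

**Algorithm 1** Adapt

**Input:** Utility $U$, maps $\Psi_\pi$, accuracy $\eta\ge0$, and horizon $T$ (unused if $\eta=0$).

1. Let $\pi$ be any rule.
2. **for** $k=1,2,\dots$ **do**
   - Follow $\pi$ for $2^k$ steps. Apply $\Psi_\pi$ to the empirical rows of this epoch, taking unvisited rows to be uniform.
   - If the result is positive, normalize its rows to obtain $\widehat Q$. Otherwise let $\widehat Q$ be uniform.
   - Replace $\pi$ by an optimal rule for $\widehat Q$.
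   - If $\eta>0$ and $2^k\ge\eta^{-2}\log T$, leave the loop.
3. Set $\delta_0=C_1\eta$. Call the pairs with $\gamma_{\widehat Q}\le\delta_0$ *active*.
4. **for** $j=1,2,\dots$ **do**
   - Set $\delta_j=2^{-j}\delta_0$. Choose uniformly among active actions for $\lceil C_2\delta_j^{-2}\log(e+T\eta^2)\rceil$ steps.
   - If the empirical rows of the active pairs are positive, compute the gaps of the empirical process restricted to these pairs. Deactivate those whose gap exceeds $\delta_j$.

---

For a rule $\pi$, let $\rho_\pi,h_\pi$ solve the optimality equation with $\pi(s)$ as the only action at $s$. For $z=(s,a)$, define
$$G_{\pi,z}(Q)=\rho_\pi+h_\pi(s)-Q_z\cdot(U_z+h_\pi).\tag{4}$$
If $\pi$ is optimal, then $G_{\pi,z}(Q)=\gamma_Q(z)$. We call a model *regular* if it is invertible and no function $\sigma\mapsto G_{\pi,z}(\theta^\sigma)$ with $z\notin\pi$ vanishes together with its gradient on $\Sigma_\epsilon$.

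**Proposition 1.** *Almost every utility satisfies A2. Regularity is an open condition on $\theta$. For any graph in which each variable is a parent of its own next value, almost every choice of utility and CPTs gives a regular model.*

*Proof.* See Appendix C. □

**Theorem 3.**

*(a) If $\theta$ is invertible, then Algorithm 1 with the transport formulas of $\theta$ and $\eta=0$ satisfies $\sup_T\mathrm{Reg}_T(\theta^\sigma)<\infty$ for every shift.*

*(b) Let $\mathcal K$ be a compact set of regular models. There is a constant $C$ such that, for all $\widehat\theta\in\mathcal K$, $\eta\in[0,1]$ and $T\ge3$, one agent satisfies*
$$\overline R_T(\theta)\le C\big(\log T+\log^2(e+T\eta^2)\big)$$
*for every $\theta\in\mathcal K$ with $\|\theta-\widehat\theta\|\le\eta$.*

*Proof.* See Appendix B. □

Robust agents thus exist in almost every model. When the whole state is treated as one variable, we can describe what they know without using any observational data.

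**Corollary 1.** *Assume A1–A2 and $m=1$. Two invertible models have a common robust agent if and only if they have the same transport formulas.*

*Proof.* See Appendix C. □

For example, let the state and the action be binary, and let $p(s,a)$ be the probability that the next state is 1. A shift applies one affine map to all four probabilities. What a robust agent must know is exactly the two ratios
$$\frac{p(s,1)-p(0,0)}{p(1,0)-p(0,0)},\qquad s=0,1.$$

### 3.3 The trade-off between knowledge and regret

Start from a regular model, and let $d\ge1$ free CPT parameters outside its observational table range over short closed intervals. This gives a cube $\mathcal K$ of regular models that observation cannot tell apart. For the complete graph, $d$ can be as large as $n(n-1)(|A|-1)$.

Draw $\theta$ uniformly from $\mathcal K$. A *training procedure* is any random variable $W$, jointly distributed with $\theta$, that specifies an agent. Let $I(T,R)$ be the infimum of the mutual information $I(\theta;W)$, in nats, over training procedures whose expected average regret is at most $R$.

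**Theorem 4.** *Assume A1–A3. There are constants $c,C>0$ such that the following hold for all large $T$.*

*(a) No agent has average regret below $c\log T$ in any model.*

*(b) If $C\log T\le R\le\log^2T$, then*
$$\frac d2\log T-C\sqrt R\ \le\ I(T,R)\ \le\ \frac d2\log T-c\sqrt R .$$

*(c) If $R\ge C\log^2T$, then $I(T,R)=0$.*

*Proof.* See Appendix C. □

Writing down all $d$ parameters to accuracy $T^{-1/2}$ takes $\frac d2\log T+O(1)$ nats. Hence **an agent with average regret $o(\log^2T)$ must hold all but a vanishing fraction of this information before it is deployed**, whatever its architecture or training.

### 3.4 Implications for unmediated tasks

**Theorem 5.** *For every utility there is a single agent whose regret is bounded in $T$ for each unmediated model and each shift.*

*Proof.* See Appendix B. □

This agent knows only the utility and the fact that its actions have no effect. It is the same agent for all causal graphs and all CPTs. The conclusion of Richens and Everitt [2024] therefore does not carry over to an agent that sees the state and is judged by how fast it adapts.

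## 4 Conclusions and Future Work

We have shown what an agent must know in advance when it is not told about distribution shifts. If its actions do not affect the environment, it can learn what it needs after the shift at bounded cost. If they do, fast adaptation requires the knowledge that turns observational data into the effects of actions. That knowledge is also sufficient in almost every model, and Theorem 4 measures it.

Our results concern observed states, a known utility and a fixed causal order within each time step. The constants depend on the size of the problem, and we do not claim that elicitation by simulation is efficient. Persistent hidden variables and efficient elicitation are natural next steps.

# A Necessity of Causal Knowledge

## A.1 Setup

In this appendix, $c$ and $C$ are positive constants that may change from line to line. They depend only on $U$, $\pi_0$ and the domains.

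We use the following standard facts about kernels whose entries are at least some $\kappa>0$ [Puterman, 2005].

- The Bellman operator contracts the seminorm $\max h-\min h$ by a factor $1-\kappa$. Hence the gaps are bounded and Lipschitz in the kernel, with constants depending on $\kappa$ and $U$. This remains true when the actions at each state are restricted to a nonempty subset.
- The quantities $\rho_\pi$ and $h_\pi(x)-h_\pi(x')$ are smooth functions of the rows in $\pi$.
- Averaging (4) under the stationary distribution $\nu_{\pi'}$ of a rule $\pi'$ gives
$$\rho_\pi-\rho_{\pi'}=\sum_s\nu_{\pi'}(s)\,G_{\pi,(s,\pi'(s))}.\tag{5}$$

By (1), $\|\theta^\sigma_z-\theta'^\sigma_z\|\le C\|\theta_z-\theta'_z\|$ for all mixtures and all pairs.

We identify a forecast $q$ with the mixture that applies the hard intervention $do(X=x)$ with probability $q(x)$. Under this mixture, every row of every model equals $q$. We may then take $h(s)=h_q(s):=\max_aq\cdot U_{s,a}$, and the pairs of gap zero are the best responses to $q$.

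## A.2 Proofs

We first arrange the pairs outside $\pi_0$ so that each ties with a rule made of earlier pairs.

**Lemma 1.** *The pairs outside $\pi_0$ can be listed as $z_1,\dots,z_L$ so that, for each $l$, there are a positive forecast $q_l$ and a rule $\pi_l\subseteq\pi_0\cup\{z_1,\dots,z_{l-1}\}$ with the following properties. The best responses to $q_l$ are exactly $\pi_l\cup\{z_l\}$, and the vector $w_l=U_{z_l}+h_{q_l}$ has distinct entries.*

*Proof.* Best responses do not change when $q$ is rescaled, so we work in the open positive orthant. Ties occur only on the hyperplanes orthogonal to the vectors $U_{s,a}-U_{s,a'}$. Call a point *exceptional* if it lies on two of these hyperplanes, or lies on one and is orthogonal to a corresponding vector (2). By A2, the exceptional points lie in finitely many subspaces of codimension two.

By A1 and A3, there is a polygonal path that starts where $\pi_0$ is the unique best response and visits, for each pair, a point where that pair is a best response. We can choose its vertices off the hyperplanes and make it avoid the exceptional points.

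List the pairs outside $\pi_0$ in the order in which they first become best responses along the path. Let $q_l$ be the normalized point where this happens for $z_l$, and let $\pi_l$ be the unique best response just before it. Only one hyperplane contains $q_l$, so the best responses there are $\pi_l\cup\{z_l\}$. Finally, $w_l(x)-w_l(x')$ is the inner product of $q_l$ with the vector (2) for $(s,a)=z_l$, $a_1=\pi_l(x)$ and $a_2=\pi_l(x')$. It is therefore nonzero. □

Write $z_l=(s_l,a_l)$, $\bar z_l=(s_l,\pi_l(s_l))$ and $G_l=G_{\pi_l,z_l}$. The vector $U_{\bar z_l}-U_{z_l}$ is nonzero and orthogonal to $q_l$, so it is not constant. Choose $v_l\in\mathbb R^S$ with zero sum and $v_l\cdot(U_{\bar z_l}-U_{z_l})=1$. Adding $tv_l$ to the hard weights of a mixture adds $tv_l$ to every row of the kernel.

Call a kernel *$l$-critical* if all its rows are within $r$ of $q_l$, where $r$ is given by the next lemma.

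**Lemma 2.** *There are constants $0<r<\min_{l,x}q_l(x)$ and $\beta>0$ such that every $l$-critical kernel $Q$ has the following properties.*

1. *Its entries are at least $c$, and every pair outside $\pi_l\cup\{z_l\}$ has gap at least $c$.*
2. *The derivative of $G_l$ in the direction that adds $v_l$ to every row lies in $[\frac12,2]$.*
3. *The vector $w=U_{z_l}+h_{\pi_l}$ satisfies $w(x)-w(x')\ge\beta$ whenever $w_l(x)>w_l(x')$.*
4. *If $G_l(Q)>0$, then $\gamma_Q(z_l)=G_l(Q)$. If $G_l(Q)<0$, then $\gamma_Q(\bar z_l)\ge c|G_l(Q)|$.*

*Proof.* When all rows equal a forecast $q$, we have $G_l=q\cdot(U_{\bar z_l}-U_{z_l})$. At $q=q_l$ the derivative in property 2 is therefore 1, and $w=w_l$. Properties 1–3 follow for small $r$ by Lemma 1 and continuity.

Let $\pi'$ be $\pi_l$ with $\bar z_l$ replaced by $z_l$. By property 1, either $\pi_l$ or $\pi'$ is optimal. Applying (5) in both directions gives
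$$\rho_{\pi_l}-\rho_{\pi'}=\nu_{\pi'}(s_l)\,G_l=-\nu_{\pi_l}(s_l)\,G_{\pi',\bar z_l}.$$
Thus the sign of $G_l$ decides which rule is optimal. Stationary probabilities are at least $c$, and property 4 follows. □

The next lemma finds many shifts on which two models disagree about the best action. Its two-valued intervention is taken from Richens and Everitt [2024] and Ceriscioli and Mohan [2025, Equations 3–4].

**Lemma 3.** *There are constants $\epsilon_0,c_0,c_1\in(0,1)$ such that the following holds for $\epsilon\le\epsilon_0$. Let $\theta,\theta'$ be models with*
$$g:=\|\theta_{z_l}-\theta'_{z_l}\|>0,\qquad\|\theta_z-\theta'_z\|\le c_1g\quad\text{for all }z\in\pi_l.$$
*Then there is a set $E\subseteq\Sigma_\epsilon$ with $\mu(E)\ge cg$ on which $\theta^\sigma$ and $\theta'^\sigma$ are $l$-critical and*
$$c_0g\le G_l(\theta^\sigma)\le2c_0g,\qquad G_l(\theta'^\sigma)\le-c_0g.$$

*Proof.* Choose a constant $B\ge\beta$ such that
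$$\big|(\theta'^f_{z_l}-\theta^f_{z_l})\cdot w\big|\le B\,\|\theta_{z_l}-\theta'_{z_l}\|$$
for all models, all interventions $f$ and all vectors $w$ arising in Lemma 2.

*Step 1: a region of shifts.* Choose $r'>0$ with $r'\|v_l\|_1\le r/4$ for all $l$. Let $\lambda>0$ be a small constant, and put $c_0=\beta\lambda/8$. For each $l$ and each soft $f$, choose a closed ball $\Omega$ in the relative interior of the simplex of mixtures, on which
$$\sigma_f\ge\lambda,\qquad\sum_{f'\ne f\text{ soft}}\sigma_{f'}\le\frac{\beta\lambda}{2B},\qquad\|\sigma-q_l\|_1\le6\lambda .$$
Let $\mathcal B_{l,f}=\{\omega+tv_l:\omega\in\Omega,\ |t|\le r'\}$. Moving along $v_l$ does not change the soft weights. For small $\lambda$, all points of $\mathcal B_{l,f}$ are mixtures within $r/2$ of $q_l$ in $\|\cdot\|_1$, so they give $l$-critical kernels in every model. Let $\epsilon_0$ be the least identity weight on these finitely many sets.

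On $\Omega$ we have $|G_l(\theta^\omega)|\le C\lambda$ for every $\theta$. Take $\lambda$ so small that $C\lambda+6c_0\le r'/2$. Along each segment $\omega+tv_l$, the function $G_l$ increases at a rate in $[\frac12,2]$ and passes through all of $[0,2c_0]$. Fubini's theorem gives
$$\mu\{\sigma\in\mathcal B_{l,f}:u\le G_l(\theta^\sigma)\le2u\}\ge cu\qquad(0<u\le c_0).\tag{6}$$

*Step 2: the choice of $f$.* Choose a CPT entry $(i,y,x_{<i})$ at which $\theta_{z_l}$ and $\theta'_{z_l}$ differ by $g$. Take two states $x,x'$ with prefix $x_{<i}$ that differ only in coordinate $i$. For $j\ne i$, let $f_j$ be the constant $x_j$. Let $f_i$ send $y$ to $x_i$ and every other value to $x'_i$. Then $f$ is soft, and
$$(\theta'^f_{z_l}-\theta^f_{z_l})\cdot w=\big(\theta'_{z_l,i}(y\mid x_{<i})-\theta_{z_l,i}(y\mid x_{<i})\big)\big(w(x)-w(x')\big).$$
After exchanging $x$ and $x'$ if necessary, Lemma 2 shows that this is at least $\beta g$ for every admissible $w$.

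*Step 3: the comparison.* Let $E$ be the set in (6) for this $f$ and $u=c_0g$. Let $\tilde\theta$ be $\theta$ with its block $z_l$ replaced by $\theta'_{z_l}$. This replacement leaves $\rho_{\pi_l}$ and $h_{\pi_l}$ unchanged. Hard interventions act identically in all models, so for $\sigma\in E$,
$$G_l(\theta^\sigma)-G_l(\tilde\theta^\sigma)=\sum_{f'\text{ soft}}\sigma_{f'}\,(\theta'^{f'}_{z_l}-\theta^{f'}_{z_l})\cdot w\ \ge\ \frac{\beta\lambda g}{2}=4c_0g.$$
The function $G_l$ is Lipschitz and depends only on the rows in $\pi_l\cup\{z_l\}$. Hence $|G_l(\tilde\theta^\sigma)-G_l(\theta'^\sigma)|\le Cc_1g\le c_0g$ for small $c_1$. It follows that $G_l(\theta'^\sigma)\le2c_0g-4c_0g+c_0g=-c_0g$. □

**Lemma 4.** *Let $Q,Q'$ be $l$-critical, with $G_l(Q)\ge u$ and $G_l(Q')\le-u$ for some $u\in(0,1]$. Let $\tau\ge2$, and let $N_z$ count the plays of $z$ in the first $\tau$ steps. Every agent satisfies*
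$$\mathrm{Reg}_\tau(Q)+\mathrm{Reg}_\tau(Q')\ \ge\ cu\tau\exp\Big(-C\sum_z\mathbb E_Q[N_z]\,\|Q_z-Q'_z\|^2\Big).$$

*Proof.* Let $P,P'$ be the laws of the first $\tau$ steps. The chain rule and the lower bound on the entries give
$$\mathrm{KL}(P\|P')=\sum_z\mathbb E_Q[N_z]\,\mathrm{KL}(Q_z\|Q'_z)\le C\sum_z\mathbb E_Q[N_z]\,\|Q_z-Q'_z\|^2 .$$
For $2\le t\le\tau$, let $\phi_t$ be the probability that the agent would choose $\pi_l(s_l)$ if $X_t$ were $s_l$. This is a function of the history up to $D_{t-1}$. Given that history, $X_t=s_l$ has probability at least $c$ under both kernels. By Lemma 2, step $t$ contributes at least $cu\,\mathbb E_Q[1-\phi_t]$ to the first regret, and at least $cu\,\mathbb E_{Q'}[\phi_t]$ to the second.

The Bretagnolle–Huber inequality [Tsybakov, 2009, Lemma 2.6] states that $\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}(P\|P')}$. The sum $\mathbb E_Q[1-\phi_t]+\mathbb E_{Q'}[\phi_t]$ is at least this integral. Summing over $t$ proves the lemma. □

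**Proof of Theorem 1.** Let $l$ be the first index with $\theta_{z_l}\ne\theta'_{z_l}$. The two models agree on $\pi_l$, so Lemma 3 applies. Fix $\sigma\in E$, and apply Lemma 4 to $Q=\theta^\sigma$ and $Q'=\theta'^\sigma$ with $u=c_0g$ and $\tau=T$.

The pairs in $\pi_l$ contribute nothing to the exponent. Every other pair has gap at least $cg$ under $Q$. The sum in the exponent is therefore at most $(C/g)\,\mathrm{Reg}_T(Q)=o(\log T)$. This gives $\mathrm{Reg}_T(Q')\ge T^{1-o(1)}$, and regret is always $O(T)$. □

For Theorem 2 we need an elementary counting lemma. The *scale* of a positive distance $\delta$ is $\lfloor\log_2\delta\rfloor$.

**Lemma 5.** *Let $F\subset\mathbb R^p$ be finite, and equip $\mathbb R^p$ with a weighted maximum norm. Suppose the distances from each point of $F$ to the other points have at most $k$ different scales. Then $|F|\le5^{pk}$.*

*Proof.* Rescale the coordinates to remove the weights, and use induction on $k$. The case $k=0$ is clear. Let $F$ have diameter $\Delta>0$. Every point of $F$ is at distance at least $\Delta/2$ from some other point. Split $F$ into at most $5^p$ pieces of diameter at most $\Delta/5$. Distances inside a piece have smaller scale than $\Delta/2$. Each point therefore sees at most $k-1$ scales within its piece. □

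**Proof of Theorem 2.** Put $\Lambda=\Lambda_0e^{\sqrt R}$, where $\Lambda_0\ge\max(2,1/c_1)$ is a constant chosen below. Define the pseudometric
$$d_\Lambda(\theta,\theta')=\max_{1\le l\le L}\Lambda^{-l}\|\theta_{z_l}-\theta'_{z_l}\|.$$
The weights ensure that the block attaining the maximum differs far more than any earlier block.

*Step 1: each rival costs $c\sqrt R$.* Let $\theta,\theta'\in\mathcal C$, and suppose that $\delta=d_\Lambda(\theta,\theta')$ satisfies
$$T^{-1/2}\le\delta\le\Lambda^{-2L}.\tag{7}$$
Let $l$ attain the maximum, so that the blocks at $z_l$ differ by $g=\Lambda^l\delta$. We record three bounds.

- Blocks in $\pi_0$ differ by at most $T^{-1/2}\le\delta\le g/\Lambda$, and blocks $z_j$ with $j<l$ differ by at most $\Lambda^j\delta\le g/\Lambda$. So all blocks in $\pi_l$ differ by at most $g/\Lambda$.
- Every block differs by at most $\Lambda^L\delta\le\sqrt\delta\le\sqrt g$.
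- The integer $\tau=\lceil\Lambda^2/g^2\rceil$ satisfies $2\le\tau\le T$.

Let $E$ be given by Lemma 3. For $\sigma\in E$ put $Q=\theta^\sigma$, $Q'=\theta'^\sigma$, $Y=g\,\mathrm{Reg}_T(Q)$ and $Y'=g\,\mathrm{Reg}_T(Q')$. Under $Q$, the pair $z_l$ has gap at least $c_0g$, and the pairs outside $\pi_l\cup\{z_l\}$ have gap at least $c$. Counting plays in the first $\tau$ steps, we obtain
$$\sum_z\mathbb E_Q[N_z]\|Q_z-Q'_z\|^2\le C\Big(\frac{\tau g^2}{\Lambda^2}+g^2\,\mathbb E_Q[N_{z_l}]+g\!\!\sum_{z\notin\pi_l\cup\{z_l\}}\!\!\mathbb E_Q[N_z]\Big)\le C(1+Y).$$
Regret is nondecreasing in the horizon, so Lemma 4 gives
$$Y+Y'\ge c\Lambda^2e^{-CY}.$$

Since $\overline R_T(\theta')\le R$ and $\mu(E)\ge cg$, Markov's inequality shows that $Y'\le CR$ on at least half of $E$. On that half, $Y+Y'\le CRe^Y$. Using $R\le e^{\sqrt R}$, we get
$$e^{(C+1)Y}\ge c\Lambda^2/R\ge c\Lambda_0^2e^{\sqrt R}.$$
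These constants do not depend on $\Lambda_0$. We choose $\Lambda_0$ so that $c\Lambda_0^2\ge1$, and then $Y\ge\sqrt R/(C+1)$ on half of $E$. Therefore
$$\int_E\mathrm{Reg}_T(\theta^\sigma)\,d\mu(\sigma)\ge c\sqrt R.\tag{8}$$

*Step 2: rivals occupy few scales.* Fix $\theta\in\mathcal C$. Suppose its distances in the range (7) to other members of $\mathcal C$ have $k$ different scales. Choose one rival for each scale, together with its index $l$ and set $E$.

On $E$ we have $\gamma_{\theta^\sigma}(z_l)\in[c_0g,2c_0g]$. Given $\sigma$ and $l$, this determines $g$, and hence $\delta$, to within a factor of two. Each shift therefore belongs to at most $2L$ of the chosen sets. Summing (8) gives $kc\sqrt R\le2LR$, so $k\le C\sqrt R$.

*Step 3: counting.* Split $\mathcal C$ into at most $\Lambda^C$ pieces of $d_\Lambda$-diameter at most $\Lambda^{-2L}$. In each piece, take a maximal subset whose pairwise distances are at least $T^{-1/2}$. It is finite. By Step 2 and Lemma 5, it has at most $e^{C\sqrt R}$ points.

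The $d_\Lambda$-balls of radius $T^{-1/2}$ around these points cover $\mathcal C$. A model of $\mathcal C$ in such a ball is within $\Lambda^LT^{-1/2}$ of its center in the ordinary norm. So at most $\Lambda^C$ ordinary balls of radius $T^{-1/2}$ cover each ball's share of $\mathcal C$. The total number is at most $\Lambda^Ce^{C\sqrt R}$, which is $e^{O(\sqrt R)}$ because $R\ge1$. □

## A.3 Comparison to Ceriscioli and Mohan [2025]

Their algorithm is given the mechanisms of the decision's children. It recovers the other mechanisms, including those of hidden variables, from an oracle that is told the shift. Our results are complementary. The observational table supplies the mechanisms that do not involve the decision, and the agent supplies the rest, including the identity of the children. This does not contradict their Theorem 3 on the non-identifiability of the children, which concerns the answers of a one-shot oracle alone.

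# B Correctness Proof for Adapt

Let $Q$ be the true kernel, with entries at least $\kappa$. Let $\gamma_*$ be its smallest positive gap, with $\gamma_*=\infty$ if there is none. Constants may now depend on $\kappa$ and on the norms of the maps $\Psi_\pi$. In part (b) they are uniform over $\mathcal K\times\Sigma_\epsilon$, by compactness.

**Sampling error.** Consider an epoch or phase of length $N$, and let $\xi\le1$ be the largest error in the empirical rows of the pairs in use. Conditionally on the past,
$$P(\xi>u)\le Ce^{-cNu^2}.\tag{9}$$
Indeed, each step after the first visits a given pair in use with conditional probability at least $\kappa/|A|$. Each such pair therefore has at least $cN$ visits, except with probability $Ce^{-cN}$. The successive outcomes of a pair are independent draws from its row. By the maximal form of Hoeffding's inequality, an empirical frequency errs by more than $u$ at some sample size $k\ge cN$ with probability at most $2e^{-2cNu^2}$.

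**The first loop.** Suppose $\|\Psi_\pi(Q|_\pi)-Q\|\le C\eta$ for every rule $\pi$. When $\eta+\xi$ is below a small constant, $\widehat Q$ is within $C(\eta+\xi)$ of $Q$ and has entries at least $\kappa/2$. In that case
$$\|\gamma_{\widehat Q}-\gamma_Q\|\le C(\eta+\xi).\tag{10}$$
Every pair of the next rule then has true gap at most $Z:=C(\eta+\xi)$. Since gaps are bounded, this also holds for large $\eta+\xi$ after increasing $C$. Each step of the next epoch thus costs at most
$$Z\cdot\mathbf 1\{\gamma_*\le Z\}.\tag{11}$$

**Proof of Theorem 3(a) and Theorem 5.** In an invertible model, the maps (3) are exact. In an unmediated model, $Q_{s,a}$ does not depend on $a$, so the map that copies the row of $(s,\pi(s))$ to every pair $(s,a)$ is exact. This map is the same for all unmediated models. In both cases we take $\eta=0$. By (9) and (11), the total regret is at most
$$C+C\sum_k2^ke^{-c2^k\gamma_*^2}<\infty.\qquad\square$$

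**Proof of Theorem 3(b).** We first show that, uniformly over $\theta\in\mathcal K$,
$$\mu\{\sigma:\gamma_*\le u\}\le Cu.\tag{12}$$
A positive gap equals $G_{\pi,z}(\theta^\sigma)$ for an optimal rule $\pi$ and some $z\notin\pi$. By regularity and compactness, each such function has gradient bounded away from zero wherever its absolute value is small. Its second derivatives are bounded. We can therefore cover $\Sigma_\epsilon$ by a bounded number of small cubes, on each of which either the function or one fixed partial derivative is bounded away from zero. Fubini's theorem gives (12).

Run Algorithm 1 with the transport formulas of $\widehat\theta$. The inverses in (3) are bounded on $\mathcal K$, so $\|\Psi_\pi(Q|_\pi)-Q\|\le C\eta$. Assume for now that $\eta$ is at most a small constant $\eta_0$.

By (9), the variable $Z$ of epoch $k$ is stochastically dominated by a variable $\bar Z$ whose law does not depend on $\sigma$, with $\mathbb E\bar Z^2\le C(\eta^2+2^{-k})$. Expression (11) is nondecreasing in $Z$. By (12), its expectation averaged over $\sigma$ is at most $C\,\mathbb E\bar Z^2$. The first loop therefore contributes at most
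$$C\sum_k2^k(\eta^2+2^{-k})\le C\log T,$$
since it has $O(\log T)$ epochs before time $T$, and these satisfy $\eta^22^k\le2\log T$. If $\eta=0$, the proof is complete.

Otherwise put $\ell=\log(e+T\eta^2)$. Let $\mathcal E_j$ be the event that, after phase $j$, every pair of gap zero is active and every active pair has gap at most $2\delta_j$. Here phase 0 is line 3. By (9) and (10), for large $C_1$ and small $\eta_0$, the event $\mathcal E_0$ fails with probability at most $C/T$. This failure contributes $O(1)$ to the regret.

On $\mathcal E_{j-1}$, restricting $Q$ to the active pairs leaves $\rho$, $h$ and the gaps unchanged. By (9), for large $C_2$, the estimated gaps in phase $j$ are within $\delta_j$ of the true gaps, except with probability $Ce^{-2\ell}$. In that case $\mathcal E_j$ holds. Each state always keeps an active action, because an empirically optimal action is never removed.

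On $\mathcal E_{j-1}$, a step of phase $j$ costs at most $2\delta_{j-1}\mathbf 1\{\gamma_*\le2\delta_{j-1}\}$. By (12), this averages to at most $C\delta_j^2$, so the phase contributes at most $C\ell$. Phase $j$ has length at least $c4^j\eta^{-2}$, so at most $C\ell$ phases begin by time $T$. Together they contribute at most $C\ell^2$.

It remains to treat the event that $\mathcal E_0$ holds and a later $\mathcal E_j$ fails. Its probability is at most $C\ell e^{-2\ell}$. Active sets only shrink, so the regret of the second loop is then at most $2\delta_0T\,\mathbf 1\{\gamma_*\le2\delta_0\}$. This averages to at most $CT\eta^2\le Ce^\ell$, and the event contributes $O(1)$.

Finally, suppose $\eta>\eta_0$. Set $\eta=1$, skip the first loop, make all pairs active, and let $\delta_0$ be a positive upper bound on the gaps. Then $\mathcal E_0$ holds, and the same analysis gives $C\log^2T$, which is within the claimed bound. □

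# C Remaining Proofs

**Proof of Proposition 1.** Each linear dependence excluded by A2 is an algebraic condition on $U$. None holds identically. Of two distinct differences $U_{s,a}-U_{s,a'}$, one involves a vector $U_z$ that the other does not. In (2), one of $x,x'$ differs from $s$, and its utility vector can be varied freely. Hence A2 fails only on a null set.

Regularity is open because $\Sigma_\epsilon$ is compact. Each $\det M_{x,\pi}$ is a polynomial in the CPTs. It equals 1 at the boundary point where every variable copies its previous value, so it is nonzero almost everywhere.

Now fix $\theta$, $\pi$ and $z\notin\pi$. The function $\sigma\mapsto G_{\pi,z}(\theta^\sigma)$ is smooth wherever the kernel is positive. Adding a constant to $U_z$ subtracts that constant from the function. By Sard's theorem, zero is a regular value for almost every such constant. Fubini's theorem completes the proof. □

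**Proof of Corollary 1.** If the transport formulas agree, the agent of Theorem 3(a) is robust in both models.

Conversely, let one agent be robust in $\theta$ and $\theta'$. For $m=1$, a model is a stochastic matrix with one row per pair, $\theta^\sigma=\theta K_\sigma$, and $\Psi_\pi$ is multiplication by $\theta(\theta|_\pi)^{-1}$. Every positive stochastic matrix $K$ equals $K_\sigma$ for the shift $\sigma_f=\prod_yK(y,f(y))$. So every shifted kernel of the model $\theta K$ is a shifted kernel of $\theta$, and the agent is robust in $\theta K$.

Choose $\pi_0$ as in A3. Let $J$ be the $n\times n$ matrix with all entries $1/n$, and put
$$K=(1-t)J+t(\theta|_{\pi_0})^{-1},\qquad K'=(1-t)J+t(\theta'|_{\pi_0})^{-1}.$$
For small $t>0$, both matrices are positive and stochastic. The models $\theta K$ and $\theta'K'$ have the same observational table, namely $(1-t)J+tI$. By Theorem 1 they are equal, so $\theta(\theta|_{\pi_0})^{-1}=\theta'(\theta'|_{\pi_0})^{-1}$. Thus $\theta'$ is $\theta$ times an invertible matrix, and all their transport formulas agree. □

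**Proof of Theorem 4.**

(a) Fix $\theta$, an index $l$ and a soft $f$. For each power of two $u\in[T^{-1/2},c_0]$, let $E_u$ be the set in (6). For $\sigma\in E_u$, put $\sigma'=\sigma-6uv_l$. By the choices in Lemma 3, $\sigma'$ lies in $\Sigma_\epsilon$ and gives an $l$-critical kernel. By Lemma 2, $-11u\le G_l(\theta^{\sigma'})\le-u$.

The rows of the two kernels differ by at most $Cu$. Lemma 4 with $\tau=\lceil u^{-2}\rceil\le T$ gives
$$\mathrm{Reg}_T(\theta^\sigma)+\mathrm{Reg}_T(\theta^{\sigma'})\ge c/u.$$
By (6), the regret integrates to at least $c$ over $E_u\cup(E_u-6uv_l)$. On this set $u\le|G_l|\le11u$, so each shift is counted for at most four values of $u$. Summing over $u$ gives $\overline R_T(\theta)\ge c\log T$ for large $T$.

(b) For the lower bound, divide $\mathcal K$ into $\lfloor\sqrt T\rfloor^d$ equal cubes, and let $V$ be the cube containing $\theta$. Let $N$ be the least positive integer such that the agent $W$ has average regret at most $N^2$ in $\theta$. Jensen's inequality gives $\mathbb EN\le1+\sqrt R$. Comparison with the distribution $(2^{-j})_{j\ge1}$ gives $H(N)\le(\log2)\,\mathbb EN$.

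A ball of radius $T^{-1/2}$ meets a bounded number of the cubes. Given $W$ and $N$, Theorem 2 therefore leaves at most $e^{CN}$ possible values of $V$. Hence
$$I(\theta;W)\ge H(V)-H(N)-H(V\mid W,N)\ge\frac d2\log T-C\sqrt R .$$

For the upper bound, put $\eta=T^{-1/2}e^{c_2\sqrt R}$ with a small constant $c_2\le\frac12$. Then $\eta\le1$, because $R\le\log^2T$. Let $W$ be the nearest point to $\theta$ in an $\eta$-net of $\mathcal K$ with at most $C\eta^{-d}$ points, and use the agent of Theorem 3(b) for that point. Its average regret is at most $C(\log T+c_2^2R)$. This is at most $R$ when $c_2$ is small and $R$ exceeds a large multiple of $\log T$. Moreover,
$$I(\theta;W)\le H(W)\le\frac d2\log T-dc_2\sqrt R+C,$$
and the last constant is absorbed for large $T$.

(c) Theorem 3(b) with $\eta=1$ gives a single agent with average regret at most $C\log^2T$ throughout $\mathcal K$. □
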